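# RMS Bounds for Training-Data Error Estimation for Penalized Linear Discriminant Analysis in the Multivariate Heteroskedastic Gaussian Model

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear discriminant is designed from $n$ points, with an arbitrary convex penalty, for two Gaussian populations in $p$ dimensions whose means and unequal covariance matrices are unknown. We prove that a closed-form estimate, computed from the training data, differs from the actual error by at most a universal constant times a quantity that is also computed from the training data. No condition is placed on $p/n$, on the covariance spectra, on sparsity, or on strong convexity. For feature selection by an $\ell_1$ penalty, restricted to fits that pass three observable checks, the RMS is $O(\log(np)/\sqrt n)$ uniformly over the model. This holds even if a number of features proportional to $n$ is selected and the penalty is tuned on the same data. For a single penalty selecting at most $cn/\log(np)$ features, the RMS is $O(\sqrt{\log(np)/n})$, and for $p\ge n$ no estimator attains a smaller order.

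*Key words:* Linear Discriminant Analysis, Error Estimation, Feature Selection, Convex Penalty, RMS, Heteroskedasticity, Minimax Rate.

## 1 Introduction

A designed classifier supports a scientific claim only to the extent that its error is known. An independent test set of $m$ points estimates that error with RMS at most $1/(2\sqrt m)$. A small study cannot spare such a set, and must use one sample to select features, fit the discriminant and estimate its error. The question is how much accuracy this costs.

Zollanvari, Braga-Neto and Dougherty [1] answered it exactly for linear discriminant analysis (LDA) with one feature and unequal variances, and converted their RMS expressions into sample sizes. They left the multivariate heteroskedastic case open. Their application raises a further problem, because its genes are selected on the training sample, and selection biases error estimates [2]. If $k$ of $p$ features are selected, Vapnik–Chervonenkis theory bounds the RMS of resubstitution by a quantity of order $\sqrt{k\log(np)/n}$ [3]. This says nothing once $k\log p$ exceeds $n$.

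Corrected plug-in estimates for LDA go back to Lachenbruch and Mickey [4], and a version that is consistent when $p$ and $n$ grow together is given in [5]. In regression, the corresponding corrections are generalized cross-validation [6] and Stein's estimate [7], whose variance is analyzed in [8]. The work closest to ours is that of Bellec [9, 10], who obtains degrees-of-freedom corrections for convex-penalized estimators with Gaussian designs. Those results take $p/n$ bounded and use strong convexity, $p<n$, or sparsity. The lasso theory of [11] assumes a well-conditioned covariance matrix and an approximately sparse signal. Park and Lee [12] treat the realized error of a logistic model with many predictors.

Here we show that corrections of this familiar form are valid for penalized LDA without any of those conditions. The bound holds for every convex penalty, every dimension and every pair of Gaussian populations. For $\ell_1$ selection it removes the factor $\sqrt k$ from the RMS, whatever the correlations among the features, and a lower bound shows that a factor $\sqrt{\log p}$ must remain.

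The main tool is a new exponential inequality, Theorem 1. It is proved by bounding the density of the fitted coefficients, point by point, by densities from a model with known covariance. It thus plays the role of the Gaussian comparison method [13], but it compares densities instead of optimal values, and so needs no curvature of the objective. Three ingredients are borrowed:

- Passing from the data to the solution and its subgradient is the device of estimator augmentation [14], and is related to Kac–Rice calculations [15].
- The Poisson identity for expected determinants is from [16].
- Lemma 1 is a finite-dimensional form of Ramer's change of variables [17].

Section 2 defines the classifier and the estimator, and Section 3 the performance criteria. Sections 4 and 5 treat the actual error and its estimate for a general penalty. Section 6 gives the RMS bounds and their use with gene-expression data. The Appendix contains the proofs.

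## 2 Penalized Linear Discriminant Analysis and Error Estimation

In the *multivariate heteroskedastic Gaussian sampling model*, $n_i\ge2$ independent points are drawn from $\Pi_i=N(\mu_i,\Sigma_i)$ in $R^p$, for $i=0,1$. The $\Sigma_i$ are arbitrary positive definite matrices. Put $n=n_0+n_1$ and $\nu_i=n_i-1$. Let $\bar X_i$ be the sample mean and $A_i$ the centered scatter matrix of class $i$, and let $A=A_0+A_1$ and $\hat\delta=\bar X_0-\bar X_1$.

Given a nonrandom closed proper convex function $g:R^p\to(-\infty,\infty]$, *penalized LDA* computes

$$w=\arg\min_{w'}\left\{\tfrac12 w'^TAw'-\hat\delta^Tw'+g(w')\right\}\tag{1}$$

and assigns $X$ to class 0 if $w^TX>b$, and to class 1 otherwise. The threshold $b$ may be any function of the data. The choice $g=0$ with the midpoint threshold $b=w^T(\bar X_0+\bar X_1)/2$ is ordinary LDA. A quadratic $g$ gives regularized LDA, and an $\ell_1$ penalty gives sparse LDA in the form of [18]. We call the fit *proper* if the minimum in (1) is attained and $w\neq0$.

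The minimizers in (1) form the subdifferential of a convex function of $\hat\delta$, and $\hat\delta$ has a density given $A$. By Alexandrov's theorem [19], a proper fit is therefore almost surely unique and differentiable in $\hat\delta$. Define the statistics

$$d_i=\operatorname{tr}\left(A_i\frac{\partial w}{\partial\hat\delta}\right),\qquad m_i=\nu_i-d_i,\qquad D_i=\sqrt{n_i\nu_i\,w^TA_iw}.\tag{2}$$

Thus $d_i$ is the number of degrees of freedom that the fit takes from class $i$, and $m_i$ is the number remaining. Section 8 shows that $0\le d_i\le\nu_i$ and $D_i>0$ almost surely on proper fits.

With known prior probabilities $\alpha_i$, the actual error is $\epsilon=\alpha_0\epsilon^0+\alpha_1\epsilon^1$. Write $e_0=w^T\bar X_0-b$ and $e_1=b-w^T\bar X_1$. The class-specific errors are

$$\epsilon^i=\Phi\left(-\frac{e_i}{\sigma_i}+\frac{z_i}{\sqrt{n_i}}\right),\qquad \sigma_i=\sqrt{w^T\Sigma_iw},\qquad z_i=(-1)^i\frac{\sqrt{n_i}\,w^T(\bar X_i-\mu_i)}{\sigma_i}.\tag{3}$$

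Only $\sigma_i$ and $z_i$ are unknown here. The *corrected plug-in estimator* is $\hat\epsilon=\alpha_0\hat\epsilon^0+\alpha_1\hat\epsilon^1$, where

$$\hat\epsilon^i=\Phi\left(-\frac{e_i}{\hat\sigma_i}+\frac{\hat z_i}{\sqrt{n_i}}\right),\qquad \hat\sigma_i=\frac{D_i}{m_i\sqrt{n_i}},\qquad \hat z_i=\frac{d_i}{D_i}.\tag{4}$$

It requires one fit and no resampling.

## 3 Criteria for Performance of Error Estimation

We use two criteria. The first applies after the experiment: an observable bound on $|\hat\epsilon^i-\epsilon^i|$ that holds with prescribed probability. The second is needed for planning: the supremum of

$$\mathrm{RMS}[\hat\epsilon]=\sqrt{E[(\hat\epsilon-\epsilon)^2]}$$

over all $(\mu_0,\mu_1,\Sigma_0,\Sigma_1)$.

Both reduce to the accuracy of $\hat\sigma_i$ and $\hat z_i$. Let $q=\sigma_i/\hat\sigma_i$. The argument of $\Phi$ in (4) equals $q$ times the argument in (3), plus $[q(\hat z_i-z_i)+(1-q)\hat z_i]/\sqrt{n_i}$. For $1/2\le q\le2$ we have $\sup_y|\Phi(qy)-\Phi(y)|\le|q-1|$. Hence, for such $q$ and every threshold,

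$$|\hat\epsilon^i-\epsilon^i|\le|q-1|\left(1+\frac{\hat z_i}{\sqrt{n_i}}\right)+\frac{|\hat z_i-z_i|}{\sqrt{n_i}}.\tag{5}$$

The same holds with any nonnegative number in place of $\hat z_i$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They are universal in Sections 4 and 5. In Section 6 they depend only on the number $L$ introduced there.

## 4 Actual Classification Error

Put $\gamma_i=D_i/(\sigma_i\sqrt{n_i})$, so that $\hat\sigma_i/\sigma_i=\gamma_i/m_i$. The following inequality ties both unknowns in (3) to the statistics in (2).

**Theorem 1** *In the multivariate heteroskedastic Gaussian sampling model, let $g$ be any closed proper convex penalty and let $N\ge\max(n,p)$ be an integer. Let $\mathcal G_i(N)$ be the event that the fit is proper, $\|\Sigma_i^{-1/2}A_i\Sigma_i^{-1/2}\|\le N$, and $1+D_i^2/\nu_i\le N$. Then, for all $r\ge1$ and $t>-1$,*

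$$E\left[I_{\mathcal G_i(N)}\left(\frac r{\gamma_i}\right)^{m_i-1}e^{\gamma_i-r}\;(1+t)^{d_i}\,e^{-tD_iz_i-t^2D_i^2/2}\right]\le N^6.\tag{6}$$

**Proof.** Given in Section 8.

The factors involving $r$ resemble a likelihood ratio for a gamma variable of shape $m_i$, and they force $\gamma_i\approx m_i$. The factors involving $t$ force $D_iz_i\approx d_i$. Neither the penalty nor the populations appear on the right of (6).

For $0<\beta<1$, define the statistic

$$\Lambda_i=\log\frac{np(1+D_i)}\beta .$$

**Theorem 2** *In the same model, for any closed proper convex penalty, the following holds with probability at least $1-\beta$ for $i=0,1$. If the fit is proper and $m_i\ge2$, then*

$$\left|\frac{\hat\sigma_i}{\sigma_i}-1\right|\le C\left(\sqrt{\frac{\Lambda_i}{m_i}}+\frac{\Lambda_i}{m_i}\right),\qquad |\hat z_i-z_i|\le C\sqrt{\Lambda_i}\left(1+\frac{\sqrt{d_i+\Lambda_i}}{D_i}\right).\tag{7}$$

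**Proof.** Given in Section 9.

Apart from the logarithm, the variance of the discriminant in class $i$ is therefore estimated as accurately as it would be from $m_i$ independent test points.

## 5 Corrected Plug-in Error Estimator

**Theorem 3** *In the same model, for any closed proper convex penalty, the following holds with probability at least $1-\beta$. If the fit is proper, then for $i=0,1$ and simultaneously for all thresholds $b$,*

$$|\hat\epsilon^i-\epsilon^i|\le C\sqrt{\frac{\Lambda_i}{m_i}}\left(1+\frac{\sqrt{d_i+\Lambda_i}}{D_i}\right).\tag{8}$$

**Proof.** Given in Section 10.

Apart from $C$, the right side of (8) is computed from the training data. Since it does not involve $b$, it covers the entire ROC curve.

The bound is large in two situations, and both can be recognized from the sample. In the first, the fit has used nearly all the degrees of freedom of a class. In the second, $D_i$ is small, so that a small change in the data may change the direction of $w$. For $p=1$ this occurs when the sample means nearly coincide, which is the regime where [1] found the RMS of leave-one-out to rise abruptly.

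## 6 RMS Bounds

We now specialize to the penalties $g(w)=\sum_j\lambda_j|w_j|$ with $\lambda_j\ge0$. Let $S$ be the support of $w$ and let $k=|S|$. Almost surely on proper fits,

$$d_i=\operatorname{tr}\left[(A_i)_{SS}(A_{SS})^{-1}\right],\qquad d_0+d_1=k.\tag{9}$$

Indeed, uniqueness forces $A_{SS}$ to be invertible. For each support and sign vector, the optimality conditions off $S$ are strict outside a null set of $\hat\delta$. Locally, then, $w_S$ equals $(A_{SS})^{-1}\hat\delta_S$ plus a constant.

For these penalties, a truncation handles small $D_i$. Let $\tilde\epsilon$ be the estimator (4) with $\hat z_i$ replaced by

$$\tilde z_i=\min\left\{\hat z_i,\;3\sqrt{k\log(np)}\right\}.\tag{10}$$

Fix $L\ge2$ and suppose that $n_i\ge n/L$ for $i=0,1$. Call a proper fit *regular* if

$$m_i\ge\nu_i/L,\qquad D_i\le LD_{1-i},\qquad D_i\le n^L,\qquad i=0,1.\tag{11}$$

These are checks on the fit, and they impose nothing on the populations. The first allows $k$ to be proportional to $n$. The second compares the sample spreads of the two classes along $w$ only. The third is mild: for ordinary LDA, $D_i$ is at most $\sqrt n$ times the sample Mahalanobis distance.

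The rules below return a regular fit or else a constant classifier. In the latter case the error is known, and $\tilde\epsilon$ is set equal to it.

**Theorem 4** *Fix a list of at most $(np)^L$ weighted $\ell_1$ penalties. Consider any rule that uses the data, in any manner, to choose a regular fit from the list and a threshold, and that returns a constant classifier if no fit is regular. Then, for every $p$,*

$$\sup_{\mu_0,\mu_1,\Sigma_0,\Sigma_1}\mathrm{RMS}[\tilde\epsilon]\le C\,\frac{\log(np)}{\sqrt n}.\tag{12}$$

**Proof.** Given in Section 11.

The penalty and threshold may even be chosen to minimize $\tilde\epsilon$ itself. When fewer features are selected, the exact order can be found.

**Theorem 5** *There is $c_0=c_0(L)>0$ with the following property. Fix one weighted $\ell_1$ penalty. Consider the rule that returns its fit, with any threshold, if the fit is regular and $k\le c_0n/\log(np)$, and a constant classifier otherwise. Then, for every $p$,*

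$$\sup_{\mu_0,\mu_1,\Sigma_0,\Sigma_1}\mathrm{RMS}[\tilde\epsilon]\le C\sqrt{\frac{\log(np)}n}.\tag{13}$$

**Proof.** Given in Section 12.

**Theorem 6** *Let $n_0=n_1$, $\alpha_0=\alpha_1=1/2$ and $C\le n\le p\le e^{cn}$. There is $\lambda=\lambda(n,p)$ such that, for the rule of Theorem 5 with $g=\lambda\|\cdot\|_1$ and the midpoint threshold, every error estimator $\check\epsilon$ satisfies*

$$\sup_{\mu_0,\mu_1}\mathrm{RMS}[\check\epsilon]\ge c\sqrt{\frac{\log p}n},\tag{14}$$

*even when it is known that $\Sigma_0=\Sigma_1=I$.*

**Proof.** Given in Section 13.

The obstruction in Theorem 6 is the classical difficulty of estimating the mean of a selected population [20], and it appears already when one feature is selected. By Theorem 5, selecting up to $c_0n/\log(np)$ features makes estimation no harder in order. Since the rule in Theorem 6 also obeys (12), that bound is within a factor $C\sqrt{\log p}$ of the minimax order. Table 1 expresses the results as sample sizes.

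**Table 1.** Sample-size conditions for RMS at most $\eta$ when $k$ of $p\ge n$ features are selected.

| Estimator | Range | Condition on $n$ |
|---|---|---|
| Resubstitution, by the bound in [3] | any $k$ | $n\ge Ck\log p/\eta^2$ suffices |
| $\tilde\epsilon$, tuned penalty | regular fits | $n\ge C\log^2p/\eta^2$ suffices |
| $\tilde\epsilon$, one penalty | regular fits, $k\le c_0n/\log(np)$ | $n\ge C\log p/\eta^2$ suffices |
| Any estimator | setting of Theorem 6 | $n\ge c\log p/\eta^2$ is necessary |

### 6.1 Implementation for gene-expression classification

Solve (1) on a grid of penalties fixed in advance. For each fit, compute $d_i$ from (9) and $D_i$ from (2), which requires one $k\times k$ inversion. Discard the fits that violate (11), choose among the rest by any criterion, and report $\tilde\epsilon$.

The breast-cancer data used in [1] have 295 arrays and 25,760 transcripts. At these sizes $k\log p$ exceeds $n$ already for $k=30$, so gene signatures of ordinary size lie where the order of the resubstitution bound is uninformative. Theorem 4 addresses that regime and allows arbitrary correlation among the genes. We have not evaluated its constant, and we claim no numerical guarantee for these data.

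## 7 Conclusion

In the multivariate heteroskedastic Gaussian model, the actual error of any convex-penalized linear discriminant can be estimated from the training data with an observable error bound. For regular $\ell_1$ fits, the worst-case RMS is within a logarithmic factor of that of an independent test set of size $n$, however many features are selected. In the sparse range we have determined its minimax order.

We have not closed the gap of $\sqrt{\log p}$ between (12) and (14) for larger $k$. The proofs use Gaussianity and a nonrandom convex penalty. They do not cover penalty weights estimated from the same sample, or selection by $t$-test screening.

## Appendix

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The density of $N(0,\tau^2I_l)$ is $\phi_{l,\tau}$, and $\phi=\phi_{1,1}$.

## 8 Proof of Theorem 1

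*Standardization.* Take $i=0$, condition on the sample from class 1, and drop the class subscript. The case $i=1$ is the same with the sign of $\zeta$ reversed. Write

$$A_0=\Sigma_0^{1/2}Z^TZ\Sigma_0^{1/2},\qquad \bar X_0=\mu_0+\Sigma_0^{1/2}\zeta/\sqrt{n_0},$$

where $Z\in R^{\nu\times p}$ and $\zeta\in R^p$ have independent standard normal entries. Then $v=\sqrt{n_0}\,\Sigma_0^{1/2}w$ minimizes

$$\tfrac12|Zv|^2-\zeta^Tv+h(v),\tag{15}$$

where $h(v)=n_0\left[\frac12w^TA_1w-(\mu_0-\bar X_1)^Tw+g(w)\right]$ is a fixed closed proper convex function. Put $s=|v|$, $u=v/s$ and $\rho=|Zu|$. In this notation,

$$z=\zeta^Tu,\qquad\gamma=\sqrt\nu\,\rho,\qquad D=\gamma s,\qquad d=\operatorname{tr}(ZMZ^T),\qquad M=\partial v/\partial\zeta .\tag{16}$$

Also put $\tau^2=1+s^2\rho^2=1+D^2/\nu$.

*Change of variables.* For $x\in R^p$, let $v(x)$ minimize $\frac12|v-x|^2+h(v)$, and let $v^*(x)=x-v(x)$. The map $x\mapsto(v,v^*)$ is a Lipschitz bijection onto the graph of $\partial h$. The derivative $J$ of $v(x)$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$ [19].

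For $B\succeq0$, the map $\Psi_B(x)=Bv(x)+v^*(x)$ has Jacobian determinant

$$F_x(B)=\det\left(I-J+J^{1/2}BJ^{1/2}\right),$$

which is nonnegative and nondecreasing in $B$. The optimality condition for (15) is $\zeta=\Psi_{Z^TZ}(x)$. Apply the area formula for Lipschitz maps [21] with $Z$ fixed. For $U=U(x,Z)\ge0$ it gives

$$E[U\,I_{\{\text{proper}\}}]=\int_{v(x)\ne0}E_Z\left[U\,\phi_{p,1}(Z^TZv+v^*)\,F_x(Z^TZ)\right]dx.\tag{17}$$

In particular, on proper fits it holds almost surely that $\rho>0$, $J$ exists, and $F_x(Z^TZ)>0$. The chain rule then gives

$$M=J^{1/2}\left(I-J+J^{1/2}Z^TZJ^{1/2}\right)^{-1}J^{1/2}.$$

Hence the eigenvalues $h_1,\dots,h_\nu$ of $ZMZ^T$ lie in $[0,1]$. For $\theta>0$, the weighted arithmetic-geometric mean inequality gives

$$F_x(\theta Z^TZ)=F_x(Z^TZ)\prod_l(1-h_l+\theta h_l)\ge\theta^dF_x(Z^TZ).\tag{18}$$

For $\kappa>0$, the map $\Psi_{\kappa I}$ is Lipschitz and strongly monotone, hence bijective. Therefore, for every $\tau'>0$,

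$$\int\phi_{p,\tau'}(\kappa v+v^*)\,F_x(\kappa I)\,dx=1.\tag{19}$$

Set $\kappa=(1+t)\gamma$ and $\theta=\kappa/r$. These depend only on $\rho$. Since

$$(r/\gamma)^{\nu-d-1}(1+t)^d=(r/\gamma)^{\nu-1}\theta^d,$$

equations (17) and (18) bound the left side of (6) by

$$\int_{v\ne0}E_Z\left[I_{\mathcal G}\left(\frac r\gamma\right)^{\nu-1}e^{\gamma-r}\,e^{-tDz-t^2D^2/2}\,\phi_{p,1}(Z^TZv+v^*)\,F_x(\theta Z^TZ)\right]dx.\tag{20}$$

We will bound (20) by a mixture of the integrals (19).

*The determinant.* Fix $x$ and let $Q=I-uu^T$. The matrix $ZQ$ is independent of $Zu$. Rotating $R^\nu$ so that $Zu$ lies on the first axis gives

$$Z^TZ=aa^T+\sum_{l=1}^{\nu-1}\xi_l\xi_l^T,\qquad a=\rho u+\xi_0,$$

where $\rho\sim\chi_\nu$ and $\xi_0,\xi_1,\ldots\sim N(0,Q)$ are independent. Then $Z^TZv=s\rho a$ and $z=s\rho^2+u^Tv^*$.

Replace $\mathcal G$ by the larger event $\{|a|^2\le N,\ \tau^2\le N\}$. The vectors $\xi_l$ with $l\ge1$ then enter (20) only through the determinant.

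Let $K$ be an independent Poisson variable with mean $r$. We claim that

$$E\left[F_x\Big(\theta aa^T+\theta\sum_{l=1}^K\xi_l\xi_l^T\Big)\,\Big|\,a\right]=F_x(\theta aa^T+\kappa Q).\tag{21}$$

A determinant is affine along each rank-one direction. The determinant on the left is thus a sum, over subsets of $\{1,\dots,K\}$, of mixed derivatives of $F_x$ at $\theta aa^T$. By independence and multilinearity, a subset of size $j$ contributes in expectation the $j$-th derivative in the direction $\theta Q$. Since $E\binom Kj=r^j/j!$, Taylor's formula gives (21).

By monotonicity and the rank-one determinant formula, the right side of (21) is at most

$$F_x(\theta aa^T+\kappa I)=F_x(\kappa I)\left[1+\theta a^TJ(I-J+\kappa J)^{-1}a\right]\le F_x(\kappa I)\left(1+\frac{|a|^2}r\right).$$

This is at most $2NF_x(\kappa I)$. On the left of (21), keep only the event $K=\nu-1$, which has probability $e^{-r}r^{\nu-1}/(\nu-1)!$. We obtain

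$$\left(\frac r\gamma\right)^{\nu-1}e^{\gamma-r}\,E\left[F_x(\theta Z^TZ)\mid a\right]\le2N\,\frac{(\nu-1)!\,e^\gamma}{\gamma^{\nu-1}}\,F_x(\kappa I).\tag{22}$$

*The Gaussian factor.* Enlarge the event again, to $\{\rho^2\le N,\ \tau^2\le N\}$, and integrate over $\xi_0$:

$$e^{-tDz-t^2D^2/2}\,E_{\xi_0}\phi_{p,1}(s\rho a+v^*)=\phi(z+tD)\,\phi_{p-1,\tau}(Qv^*).$$

Here $Qv^*$ is regarded as a vector in $u^\perp$. Moreover,

$$u^T(\kappa v+v^*)=(z+tD)+s\rho(\sqrt\nu-\rho).$$

By the Cauchy–Schwarz inequality, the square of this quantity is at most $\tau^2[(z+tD)^2+(\sqrt\nu-\rho)^2]$. It follows that

$$\phi(z+tD)\,\phi_{p-1,\tau}(Qv^*)\le\tau\,e^{(\sqrt\nu-\rho)^2/2}\,\phi_{p,\tau}(\kappa v+v^*).\tag{23}$$

The scale $\tau$ depends on $x$, so we discretize it. Let $T=\{(1+1/N)^{j/2}:j=1,\dots,N^2\}$. Since $1\le\tau^2\le N$, some $\tau'\in T$ satisfies $1\le(\tau'/\tau)^2\le1+1/N$. Since $p\le N$,

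$$\tau\,\phi_{p,\tau}\le2\sqrt N\sum_{\tau'\in T}\phi_{p,\tau'}.\tag{24}$$

*Integration.* The density of $\rho$ is $c_\nu\rho^{\nu-1}e^{-\rho^2/2}$, with $c_\nu=2^{1-\nu/2}/\Gamma(\nu/2)$. Because $\gamma=\sqrt\nu\rho$, its product with the scalar factors in (22) and (23) does not depend on $\rho$:

$$c_\nu\rho^{\nu-1}e^{-\rho^2/2}\cdot\frac{(\nu-1)!\,e^\gamma}{\gamma^{\nu-1}}\cdot e^{(\sqrt\nu-\rho)^2/2}=c_\nu(\nu-1)!\,e^{\nu/2}\,\nu^{(1-\nu)/2}\le2\sqrt\nu .$$

The last step uses Stirling's bounds $1\le\Gamma(y)/[\sqrt{2\pi/y}\,(y/e)^y]\le e^{1/(12y)}$.

Consequently (20) is at most

$$8N^{3/2}\sqrt\nu\int_0^{\sqrt N}\sum_{\tau'\in T}\int\phi_{p,\tau'}(\kappa v+v^*)\,F_x(\kappa I)\,dx\,d\rho .$$

By (19), this is at most $8N^{9/2}$, which is at most $N^6$ because $N\ge n\ge4$. ∎

## 9 Proof of Theorem 2

Fix a class and use the notation of Section 8. By Markov's inequality, $\|Z\|^2\le\|Z\|_F^2\le4np/\beta$ with probability at least $1-\beta/4$.

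Let $N$ range over the powers of two that are at least $4np/\beta$. For each $N$, take $r\in\{1,\dots,\nu\}$, and take $t$ among the multiples of $N^{-2}$ in $[-1/2,1/2]$. There are at most $N^3$ such pairs. For each pair, the random variable in (6) exceeds $N^{11}$ with probability at most $N^{-5}$. These probabilities sum to at most $\sum_NN^{-2}\le\beta/4$.

Outside the exceptional events, choose the smallest such $N$ with $N\ge1+D^2/\nu$. Then $\mathcal G(N)$ occurs, and $y=1+11\log N$ satisfies $y\le C\Lambda$.

Take $r=\lceil m-1\rceil$. The inequality $\log q\le2(\sqrt q-1)$ gives

$$(m-1)\log\frac r\gamma+\gamma-r\ge\left(\sqrt\gamma-\sqrt{m-1}\right)^2-1.$$

Also $\log(1+t)\ge t-t^2$ for $|t|\le1/2$. Therefore, for every $t$ on the grid,

$$\left(\sqrt\gamma-\sqrt{m-1}\right)^2+t(d-Dz)\le y+t^2(d+D^2).\tag{25}$$

Setting $t=0$ gives $|\gamma-m|\le2\sqrt{my}+y+1$. This is the first part of (7).

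Next, $d+D^2\le\nu(1+D^2/\nu)\le N^2$. Hence $t_*=\min\{1/2,\sqrt{y/(d+D^2)}\}$ is at least $1/N$, and the grid contains points of both signs with $t_*/2\le|t|\le t_*$. Using them in (25) gives

$$|d-Dz|\le C\left(\sqrt{\Lambda(d+D^2)}+\Lambda\right).\tag{26}$$

Division by $D$ gives the second part of (7). Each class contributes failure probability at most $\beta/2$. ∎

## 10 Proof of Theorem 3

Let $C_1$ be a large universal constant. If $m_i\le C_1\Lambda_i$, then (8) is trivial for $C\ge\sqrt{C_1}$.

Otherwise (7) gives $1/2\le q\le2$ and $|q-1|\le C\sqrt{\Lambda_i/m_i}$. Since $d_i\le n_i$, we also have $\hat z_i/\sqrt{n_i}\le\sqrt{d_i}/D_i$. Substitute these bounds and the second part of (7) into (5), and use $m_i\le n_i$. ∎

## 11 Proof of Theorem 4

Write $\ell=\log(np)$. We may assume that $\ell/\sqrt n$ is small, since otherwise (12) is trivial.

For a fit with support $S$, the vector $v$ of class $i$ lies in the $k$-dimensional subspace $V_S=\Sigma_i^{1/2}R^S$. Thus $|z_i|$ is at most the norm of the projection of $\zeta$ on $V_S$. By Gaussian concentration, this norm exceeds $\sqrt k+2\sqrt{k\ell}$ with probability at most $(np)^{-2k}$. There are at most $p^k$ supports of size $k$. So, with probability at least $1-4/n^2$,

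$$|z_i|\le3\sqrt{k\ell}\qquad\text{for every proper fit and }i=0,1.\tag{27}$$

On this event, truncation can only help: $|\tilde z_i-z_i|\le|\hat z_i-z_i|$.

Apply Theorem 2 with $\beta=(np)^{-L-1}$ to every penalty in the list. With probability at least $1-2/n$, the bounds (7), (26) and (27) hold for all regular fits at once. For such fits, $\Lambda_i\le C\ell$ and $m_i\ge cn$.

From (26) and (27),

$$d_i\le CD_i\sqrt{k\ell}+C\sqrt{\ell d_i}+C\ell .$$

The middle term is at most $d_i/2+C\ell$. Sum over the classes, and use $d_0+d_1=k$ and $D_{1-i}\le LD_i$. This gives

$$k\le C_1D_i\sqrt{k\ell}+C_1\ell,\qquad i=0,1.$$

There are two cases.

- If $k\ge2C_1\ell$, then $\sqrt k/D_i\le2C_1\sqrt\ell$, and (7) gives $|\tilde z_i-z_i|\le C\ell$.
- If $k<2C_1\ell$, then (10) and (27) give $|\tilde z_i-z_i|\le6\sqrt{k\ell}\le C\ell$.

Finally, $k\le n$ implies $\tilde z_i/\sqrt{n_i}\le C\sqrt\ell$, and (7) gives $|q-1|\le C\sqrt{\ell/n}$. By (5), $|\tilde\epsilon-\epsilon|\le C\ell/\sqrt n$ for all regular fits and all thresholds. The exceptional event adds at most $2/n$ to the mean square. ∎

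## 12 Proof of Theorem 5

The factor $N^6$ in (6) costs a factor $\sqrt\ell$ in (12). For sparse fits we avoid it with the following lemma.

**Lemma 1** *Let $G$ be a standard normal vector, $\mathcal E$ a Borel set, and $t>0$. Suppose that the vector field $f$ is differentiable at each point of $\mathcal E$, with $t\|\nabla f\|\le1/2$ there, and that $tf$ is $1/2$-Lipschitz on $\mathcal E$. Then, for $y>0$,*

$$P\left(G\in\mathcal E,\ |G^Tf-\operatorname{div}f|>t\left(|f|^2+\|\nabla f\|_F^2\right)+y/t\right)\le2e^{-y}.$$

**Proof.** The maps $x\mapsto x\pm tf(x)$ are injective on $\mathcal E$. By the area formula,

$$E\left[I_{\mathcal E}\,e^{\mp tG^Tf-t^2|f|^2/2}\det(I\pm t\nabla f)\right]\le1.$$

For $\|B\|\le1/2$ we have $\log\det(I+B)\ge\operatorname{tr}B-\|B\|_F^2$. Markov's inequality completes the proof. ∎

Let $k_0=c_0n/\ell$. We may assume $k_0\ge1$. The singular values of a $\nu\times j$ standard Gaussian matrix, $j\le\nu$, lie within $\sqrt j+y$ of $\sqrt\nu$ with probability at least $1-2e^{-y^2/2}$ [22]. For small $c_0$, a union bound therefore gives, in both classes and with probability at least $1-Ce^{-cn}$,

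$$\tfrac12\sqrt\nu\,|v|\le|Zv|\le2\sqrt\nu\,|v|\qquad\text{for all }v\in V_S,\ |S|\le2k_0.\tag{28}$$

We work on the event that the fit is retained and that (28), (27) and (7) hold, the last with $\beta=1/n$. Then

$$\|M\|\le4/\nu,\qquad\operatorname{rank}M=k,\qquad d\le4\nu\operatorname{tr}M,\qquad\nu s/2\le D\le2\nu s.$$

Fix $Z$ satisfying (28). Let $\zeta,\zeta'$ have solutions $v,v'$, each with at most $k_0$ selected features. Monotonicity of $\partial h$ gives $|Z(v-v')|^2\le(\zeta-\zeta')^T(v-v')$, and hence

$$|v-v'|\le\frac4\nu|\zeta-\zeta'|.\tag{29}$$

*Step 1: estimating $\operatorname{tr}M$.* Fix $S$ with $|S|=k\le k_0$. Let $Y$ be the $\nu\times k$ matrix representing $Z$ on $V_S$ in an orthonormal basis. If $S$ is the support of the fit, then on $V_S$ we have $M=(Y^TY+B)^{-1}$, where $B\succeq0$ depends only on $S$ and the other class.

Apply Lemma 1 to $f(Y)=Y(Y^TY+B)^{-1}$, on the set where the singular values of $Y$ lie in $[\sqrt\nu/2,2\sqrt\nu]$. By the resolvent identity, $f$ is $(C/\nu)$-Lipschitz on this set, $\|\nabla f\|\le C/\nu$, and $|f|^2+\|\nabla f\|_F^2\le Ck/\nu$. Direct calculation gives

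$$\operatorname{tr}(Y^Tf)=d,\qquad\operatorname{div}f=(\nu-d)\operatorname{tr}M-\operatorname{tr}(MY^TYM),$$

and the last trace is at most $Ck/\nu$.

Take $t=\sqrt{\nu\ell}$, which is admissible for small $c_0$, and $y=3k\ell$. Sum over $S$. With probability at least $1-4/n^2$,

$$|m\operatorname{tr}M-d|\le Ck\sqrt{\ell/\nu}\le C\sqrt k.\tag{30}$$

We add (30), for both classes, to the event on which we work.

*Step 2: bounding $k$ in terms of $D$.* Fix $y\ge1$ and condition on $Z$. By (29), Lemma 1 applies to $f(\zeta)=\nu v$ with $t=1/8$, on the set where $k\le k_0$. Since $\|\nu M\|_F^2\le4\nu\operatorname{tr}M$, outside probability $2e^{-y}$ we have

$$\nu\operatorname{tr}M\le2\nu s|z|+\nu^2s^2/4+16y.$$

Together with (27), this gives $d\le C(D\sqrt{k\ell}+D^2+y)$. Sum over the classes and use regularity. Outside probability $4e^{-y}$,

$$k\le C(D_i^2\ell+y),\qquad i=0,1.\tag{31}$$

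*Step 3: estimating $z$.* If $D^2\ell\le y$, then $k\le Cy$ by (31). In that case $|\tilde z-z|\le6\sqrt{k\ell}\le C\sqrt{y\ell}$.

Now consider the set where $k\le k_0$ and $D^2\ell>y$. On it, $s\ge\sqrt{y/\ell}/(2\nu)$. By (29), the field $f(\zeta)=u$ is $8\sqrt{\ell/y}$-Lipschitz there. Its derivative $(I-uu^T)M/s$ obeys the same bound in operator norm, and

$$\left|\operatorname{div}f-\frac{\operatorname{tr}M}s\right|\le8\sqrt\ell,\qquad\|\nabla f\|_F^2\le\frac{64k}{D^2}.$$

When (31) holds, $k/D^2\le C\ell$ on this set. Lemma 1 with $t=\sqrt{y/\ell}/16$ then gives, outside a further probability $2e^{-y}$,

$$|z-\operatorname{tr}M/s|\le C\sqrt{y\ell}.$$

Since $\operatorname{tr}M/s=(\gamma/m)(m\operatorname{tr}M)/D$, the bounds (7) and (30) and the inequality $k\ell\le n$ give

$$\left|\frac{\operatorname{tr}M}s-\hat z\right|\le C\sqrt{\frac\ell n}\,\frac kD+C\frac{\sqrt k}D\le C\sqrt\ell .$$

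Thus, on the event where we work, $|\tilde z-z|>C\sqrt{y\ell}$ has probability at most $6e^{-y}$, for every $y\ge1$. Integrating this tail, the expectation of $(\tilde z-z)^2$ over that event is at most $C\ell$.

On the same event, $\tilde z/\sqrt n\le C$ and $|q-1|\le C\sqrt{\ell/n}$. The excluded events have total probability at most $C/n$. Inequality (5) now gives (13). ∎

## 13 Proof of Theorem 6

Let $\omega=2/\sqrt n$, and define $a$ by $p\,\Phi(-a)=1$. Then $a^2$ is of order $\log p$, and $\phi(a)/a$ is of order $1/p$. For small $c$ we have $\omega a\le1$ and $c_0n/\log(np)\ge1$. Take $\lambda=\omega a$.

Put a prior on the means by setting $\mu_0=-\mu_1=\omega\vartheta/2$. The coordinates $\vartheta_j$ are independent and take the values $a/2$ and $0$, with odds $e^{-3a^2/8}$ for the former.

Given $\vartheta$, the variables $U_j=\hat\delta_j/\omega$ are independent $N(\vartheta_j,1)$. The scatter matrices and the midpoint $\bar X=(\bar X_0+\bar X_1)/2\sim N(0,I/n)$ are independent of $(\vartheta,U)$. Given all the data, the posterior odds of $\vartheta_j=a/2$ are therefore $e^{a(U_j-a)/2}$.

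The marginal density of $U_j$ at $y$ is $\phi(y)(1+e^{a(y-a)/2})$ times a constant in $[1/2,1]$. Using $\phi(y)\le\phi(a)e^{-a(y-a)}$ for the upper bound, we get

$$P(a<U_j<a+1/a)\ge c/p,\qquad P(|U_j|>a-1/a)\le C/p.$$

So, with probability bounded below by a constant, there is an index $j$ with $a<U_j<a+1/a$ and $|U_l|\le a-1/a$ for all $l\ne j$.

Given this event and the index $j$, the following hold together with probability at least $1/2$:

$$A_{jj}\ge n/2,\qquad\tfrac12\le\frac{(A_0)_{jj}}{(A_1)_{jj}}\le2,\qquad|(\bar X)_j|\le1,\qquad|A_{lj}|\le A_{jj}\ \text{ for all }l.$$

For the last condition, note that $A_{lj}$ is $N(0,A_{jj})$ given feature $j$, for $l\ne j$, and that $p\le e^{cn}$.

On these events, the solution of (1) has the single nonzero coordinate $w_j=\omega(U_j-a)/A_{jj}>0$. The optimality condition at $j$ holds by construction, and for $l\neq j$,

$$|\hat\delta_l-A_{lj}w_j|<\omega(a-1/a)+\omega/a=\lambda.$$

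This fit has $k=1$, $D_i\le\sqrt2$ and $D_i\le\sqrt2\,D_{1-i}$, so the rule retains it. Its actual error is

$$\epsilon=\tfrac12\Phi\left((\bar X)_j-\omega\vartheta_j/2\right)+\tfrac12\Phi\left(-(\bar X)_j-\omega\vartheta_j/2\right).$$

This equals $1/2$ if $\vartheta_j=0$, and is at most $1/2-c\,\omega a$ if $\vartheta_j=a/2$. The posterior odds between the two cases lie in $[1,\sqrt e]$.

The posterior variance of $\epsilon$ is therefore at least $c\,\omega^2a^2$ on a set of samples whose probability is bounded below. Every estimator thus has mean square error at least $c\log p/n$ on average over the prior, and hence for some choice of the means. ∎
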